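# The Local Mixing Time Determines the Learning Rate of SVM Classification Based on Markov Sampling

Claude

*Autonomous unpublished manuscript*

***Abstract*—The learning rate of Xu *et al.* for support vector machine classification (SVMC) requires a uniformly ergodic Markov chain (u.e.M.c.). We treat every ergodic chain. The relevant quantity is the stationary tail of the local mixing time, the time the chain needs to mix from a given state. For every such tail and every profile of label noise we determine the minimax excess misclassification error up to constants, with lower bounds for Sobolev kernels. Under Tsybakov noise of exponent $q\ge0$, ordinary SVMC attains this rate for every tail when the complexity exponent is below $(q+2)/(q+1)$. We also find exactly when the rate for independent samples survives. Without a noise condition, the local mixing time must be integrable. For $q>0$ it must be essentially bounded. If labels are drawn afresh given the inputs, a weak moment of order $q+1$ is necessary and sufficient.**

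***Index Terms*—Ergodic Markov chain, learning rate, local mixing time, minimax lower bound, support vector machine classification (SVMC).**

## I. Introduction

Learning rates of support vector machines were first developed for independent and identically distributed (i.i.d.) samples [2], [3]. Data collected along a trajectory are dependent, and much later work addresses this. For example, Steinwart *et al.* [4] proved consistency under laws of large numbers. Steinwart and Christmann [5] and Hang *et al.* [6] proved oracle inequalities for mixing processes, in terms of an effective sample size. Deb and Mukherjee [7] bounded empirical processes, and the error of empirical risk minimizers, under polynomial mixing. Shihab *et al.* [8] studied minimax classification for chains with a spectral gap. For the square loss, Nagaraj *et al.* [9] and Ziemann and Tu [10] showed that the mixing time need not enter the leading term when the noise is conditionally centered.

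For SVMC with $m$ u.e.M.c. samples, Xu *et al.* [1, Th. 2] state the rate $m^{-\theta_X+\epsilon}$ with

$$\theta_X=\frac{2\beta}{(1+\beta)(1+s)},$$

where $\beta$ is the approximation exponent and $s$ the complexity exponent. Uniform ergodicity asks that the chain mix within a fixed time from every state, which fails even for simple Metropolis samplers. Two questions arise. What is the best learning rate for a general ergodic chain, and when is uniform ergodicity needed?

We answer both questions. The main tool is a Bernstein inequality valid for every ergodic chain and every initial law. Unlike those of Samson [12] and Paulin [13], it needs neither uniform ergodicity nor a spectral gap. Unlike the regenerative bound of Adamczak [14], it loses no logarithm for a u.e.M.c. The idea of averaging over starting states also underlies the work of Wolfer and Alquier [11], who average the distance to stationarity. We use the distribution of the mixing time itself.

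Section II fixes notation. Section III states and proves the results. Section IV discusses Metropolis sampling and parameter selection, and Section V concludes.

## II. Preliminaries

### A. SVMC Algorithm

Let $\mathcal X$ be a compact metric space and $\psi$ a distribution on $\mathcal Z=\mathcal X\times\{-1,1\}$. For a sample $S=(Z_0,\dots,Z_{m-1})$ with $Z_t=(X_t,Y_t)$, write $\psi g=\int g\,d\psi$ and $\psi_mg=\frac1m\sum_{t<m}g(Z_t)$.

Let $f_\psi(x)=\int y\,\psi(dy|x)$, and let $f_c=\operatorname{sgn}f_\psi$ be the Bayes rule, with $\operatorname{sgn}0=1$. Put $\rho=|f_\psi|$ and $\xi(z)=yf_c(x)$, so that $\psi(\xi h)=\psi(\rho h)$ for bounded functions $h$ of $x$. The excess misclassification error of $f:\mathcal X\to\mathbb R$ is

$$\Delta(f)=\psi\big(\rho\,\mathbf 1\{\operatorname{sgn}f\ne f_c\}\big).$$

Let $\mathcal H_K$ be the Hilbert space of a Mercer kernel $K$, and let $\kappa=\sup_x\sqrt{K(x,x)}$. For the hinge loss $\ell(f,z)=(1-yf(x))_+$, put $\mathcal E(f)=\psi\ell(f,\cdot)$ and $\mathcal E_m(f)=\psi_m\ell(f,\cdot)$. SVMC outputs the sign of

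$$f_S=\arg\min_{f\in\mathcal H_K}\{\mathcal E_m(f)+\lambda\|f\|_K^2\}.$$

As in [2], let $\bar f$ be $f$ clipped to $[-1,1]$. Put $h_f=(1-f_c\bar f)/2\in[0,1]$. Then

$$2\xi h_f=\ell(\bar f,\cdot)-\ell(f_c,\cdot)\le\ell(f,\cdot)-\ell(f_c,\cdot),\qquad \Delta(f)\le2\psi(\rho h_f).\tag{1}$$

The last inequality is Zhang's [15]. It holds because $h_f\ge1/2$ wherever $\operatorname{sgn}f\ne f_c$.

### B. Ergodic Markov Chains

The sample is a Markov chain with transition kernel $P$ and invariant law $\psi$. Put $\mathrm{tv}_n(z)=\sup_A|P^n(z,A)-\psi(A)|$, which is nonincreasing in $n$. We assume throughout that the chain is *ergodic*, meaning that $\mathrm{tv}_n(z)\to0$ for every $z$. It is *stationary* if $Z_0\sim\psi$.

*Definition 1:* The *local mixing time* is $\tau(z)=\min\{n\ge1:\mathrm{tv}_n(z)\le1/8\}$. A *mixing profile* is a right-continuous nonincreasing $b:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1)$. The chain has profile $b$ if $\psi(\tau>u)\le b(u)$ for all $u$.

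A chain is a u.e.M.c. exactly when $\tau$ is bounded, and i.i.d. samples have profile $b_0=\mathbf 1_{[0,1)}$. In general $\psi(\tau>n)\le8\psi(\mathrm{tv}_n)$, where $\psi(\mathrm{tv}_n)$ is the absolute regularity coefficient. Exponential or polynomial mixing therefore gives a profile of the same type.

*Definition 2:* The labels are *fresh* if $P(z,dx'\,dy')=P_{\mathcal X}(z,dx')\,\psi(dy'|x')$ for some kernel $P_{\mathcal X}$. When this is not assumed, we speak of *general* labels.

General labels are the setting of [1]. Fresh labels include the sampling model of Smale and Zhou [16].

## III. Estimating Learning Rates

We use the following two conditions, as in [1].

*Definition 3:* $\mathcal H_K$ has complexity exponent $s>0$ if, for $0<\epsilon\le1$, its unit ball has an $\epsilon$-net in $\|\cdot\|_\infty$ with at most $\exp(C_s\epsilon^{-s})$ elements.

*Definition 4:* Let $D(\lambda)=\min_{f\in\mathcal H_K}\{\mathcal E(f)-\mathcal E(f_c)+\lambda\|f\|_K^2\}$, with minimizer $f_\lambda$. The approximation exponent is $\beta\in(0,1]$ if $D(\lambda)\le C_\beta\lambda^\beta$ for all $\lambda>0$.

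*Remark 1:* In [1], $D(\lambda)$ is written with $f_\psi$ in place of the hinge risk minimizer $f_c$. It must be read as above. Indeed, take $K\equiv1$ and two points of masses $3/4$ and $1/4$, with $f_\psi=1/2$ and $-1/2$ respectively. Then $\mathcal E(1)=\mathcal E(f_\psi)$, but $\Delta(f)\ge1/8$ for all $f\in\mathcal H_K$.

*Definition 5:* A nondecreasing $F:[0,1)\to[0,1]$ is a *noise profile* of $\psi$ if $\psi(\rho\le t)\le F(t)$ for $0\le t<1$.

Tsybakov's condition [17] is the profile $F_q(t)=\min\{1,c_qt^q\}$, with $c_q\ge1$ and $0\le q<\infty$. The profile $F_0\equiv1$ imposes no condition.

Put $I_b(k)=\int_0^1\min\{F(t),b(tk)\}\,dt$ and

$$\Phi(k)=\begin{cases}b(k)+I_b(k)&\text{for general labels},\\ b(k)+I_{b_0}(k)&\text{for fresh labels}.\end{cases}$$

Set

$$a=\frac{s(1-\beta)}{2\beta},\qquad\theta(\gamma)=\frac1{\gamma+a},\qquad\gamma_q=\frac{q+2}{q+1}.$$

The minimax rate will be

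$$\boxed{\ \varepsilon_m=\min\Big\{1,\ \inf_{k>0}\big[\Phi(k)+(k/m)^{\theta(1)}\big]\Big\}.\ }\tag{2}$$

We also need

$$\omega(v)=\inf_{k>0}\{\Phi(k)+kv\},\qquad\Omega(v)=\sum_{j\ge0}2^{-j}\omega(2^{js}v),$$

and we abbreviate $\omega_1=\omega(1/m)$ and $\Omega_R=\Omega(R^s/m)$. The function $\Phi$ is nonincreasing, at most $2$, and at least $1$ on $(0,1)$. Thus $\varepsilon_m\ge m^{-\theta(1)}$ and $0<\omega\le2$. Both $\omega$ and $\Omega$ are nondecreasing, and for $u\ge1$

$$\omega(uv)\le u\,\omega(v),\qquad\Omega(u^sv)\le2u\,\Omega(v).\tag{3}$$

For the second inequality, round $u$ up to a power of two and shift the summation index.

### A. Main Results

In Theorems 1 and 2, the profiles are $b$ and $F$, and the complexity exponent is $s$.

*Theorem 1:* For $\lambda>0$ and $R\ge1$, put

$$\Gamma=D(\lambda)+\Omega_R+\frac{\Omega_R^2}{\lambda R^2},\qquad M_\lambda=1+\kappa\sqrt{D(\lambda)/\lambda}.$$

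Let $0<\delta<1$. The following hold with $C$ depending only on $s$ and $C_s$.

1) If the chain is stationary, then $\mathrm E\Delta(f_S)\le C\Gamma$.
2) For any initial law, let $n$ be such that the law of $Z_n$ is within $\delta/2$ of $\psi$ in total variation. With probability at least $1-\delta$, $\Delta(f_S)\le C(\Gamma/\delta+nM_\lambda/m)$.
3) Suppose $\tau\le\tau_*$ everywhere and $b=\mathbf 1_{[0,\tau_*)}$. For any initial law, with probability at least $1-\delta$, $\Delta(f_S)\le C(\Gamma+\tau_*M_\lambda/m)\ln(2/\delta)$.

*Theorem 2:* Let the approximation exponent be $\beta$. Suppose that for some $\gamma>s$

$$\omega(uv)\le C_0u^{1/\gamma}\omega(v)\qquad(u\ge1,\ v>0).\tag{4}$$

This holds **for every mixing profile** in each of the following cases:

- general labels, $F=F_q$ and $s<\gamma_q$, with $\gamma=\gamma_q$ and $C_0=q+2$;
- either label model, any $F$ and $s<1$, with $\gamma=C_0=1$.

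Then, for a stationary chain, SVMC with $\lambda=\varepsilon_m^{1/\beta}$ satisfies

$$\mathrm E\Delta(f_S)\le\widehat C\varepsilon_m,\tag{5}$$

where $\widehat C$ depends only on $s,C_s,\beta,C_\beta,\gamma,C_0$.

For an arbitrary initial law, take $\lambda^\beta=\max\{\varepsilon_m,m^{-2\beta/(1+\beta)}\}$. Then $\Delta(f_S)\le\widehat C_\delta\lambda^\beta$ with probability at least $1-\delta$, where $\widehat C_\delta$ is independent of $m$.

Even without (4), the bound (5) is attained for every $s>0$ by minimizing the number of training errors over a suitable finite subset of $\mathcal H_K$.

For the lower bound, let $0<s<2$ and $\mathcal X=[0,1]^n$. Let $\mathcal H_K$ be the Sobolev space of order $n/s$, with any equivalent Hilbert norm. It has complexity exponent $s$ [18].

*Theorem 3:* For this kernel there is a constant $A$ with the following property. Fix $\beta\in(0,1]$, $C_\beta\ge3A^2$, any profiles $b$ and $F$, either label model, and $m\ge1$. For every learning rule $\hat f$, some stationary reversible ergodic chain satisfies these assumptions and

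$$\Pr\{\Delta(\hat f)\ge2^{-10}\varepsilon_m\}\ge1/16.$$

*Corollary 1:* Let $F=F_q$ and $m\ge2$. The order of $\varepsilon_m$ is as follows, with constants independent of $m$ and $\tau_*$.

| Mixing profile $b(u)$ | General labels | Fresh labels |
|---|---|---|
| $\mathbf 1_{[0,\tau_*)}(u)$, $\tau_*\le m$ | $(\tau_*/m)^{\theta(\gamma_q)}$ | $m^{-\theta(\gamma_q)}+(\tau_*/m)^{\theta(1)}$ |
| $\min\{1,c_1e^{-c_2u}\}$ | $(\ln m/m)^{\theta(\gamma_q)}$ if $q>0$; $m^{-\theta(2)}$ if $q=0$ | $m^{-\theta(\gamma_q)}$ |
| $\min\{1,c_1u^{-r}\}$, $r>1$ | $m^{-\theta(\gamma_q+q/(r(q+1)))}$ | $m^{-\theta(\max\{\gamma_q,1+1/r\})}$ |
| same, $r=1$ | $(\ln m/m)^{\theta(2)}$ | $m^{-\theta(2)}$ |
| same, $0<r<1$ | $m^{-\theta(1+1/r)}$ | $m^{-\theta(1+1/r)}$ |

Fix one of these profiles, and let $\gamma$ be the first argument of $\theta$ appearing in its entry. For a stationary chain and suitable $\lambda$, SVMC attains the entry in expectation if $s<\gamma$. It attains $m^{-\theta(s)}$ if $s>\gamma$, and $m^{-\theta(s)+\epsilon}$ for every $\epsilon>0$ if $s=\gamma$.

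*Corollary 2:* Let $F=F_q$. Then $\varepsilon_m$ has the i.i.d. order $m^{-\theta(\gamma_q)}$ if and only if

1) $\int_0^\infty b(u)\,du<\infty$, for general labels and $q=0$;
2) $b(u)=0$ for some $u$, for general labels and $q>0$;
3) $b(u)=O(u^{-q-1})$, for fresh labels.

When the condition holds and $s<\gamma_q$, SVMC attains this order.

*Remark 2:* We compare these results with earlier ones.

1) In the setting of [1] there is no noise condition. Assuming only $\psi\tau<\infty$, we obtain the exponent $\theta(\max\{2,s\})$, up to $\epsilon$ when $s=2$. It exceeds $\theta_X$ exactly when $\beta(3-2s)<1$, which includes all $s>1$. For $\beta=1/2$ and $s=3/2$, the exponent rises from $4/15$ to $4/11$.

2) If $\beta(3-2s)>1$, Theorem 3 shows that no method attains the rate stated in [1] uniformly over its assumptions, even for i.i.d. samples. The proof in [1] applies inequalities for nonnegative functions to loss differences of both signs. That step needs a condition such as $\rho\ge t_0>0$. Under this condition a u.e.M.c. has $\Phi(\tau_*/t_0)=0$, so $\omega(v)\le\tau_*v/t_0$. Theorem 1 then gives the exponent $\theta(\max\{1,s\})$, up to $\epsilon$ when $s=1$. This exceeds $\theta_X$ for all $\beta$ and $s$.

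3) The oracle inequality of [6] uses a covering at one scale. For the hinge loss it leads to the exponent $\theta(\gamma_q+s)$ at best, in the effective sample size. For i.i.d. samples and $s<2$, [3, Th. 7.23] gives $\min\{\frac{2\beta}{1+\beta},\theta(\gamma_q+\frac{sq}{2(q+1)})\}$ under a weaker entropy condition. Under the conditions of Corollary 2, our exponent $\theta(\max\{\gamma_q,s\})$ exceeds the former always, and the latter when $q>0$. The threshold $s=\max\{2,1+1/r\}$ of our case $q=0$ already appears for unlocalized empirical processes in [7].

### B. Main Tools

We cut the trajectory into blocks whose lengths depend on their first states. State-dependent subsampling appears in [19]. Lemma 2 is an elementary form of the multiplicative Poisson equation method [20]. The weighted variance in Lemma 3 is in the spirit of Viennet [21], and Lemma 5 uses chaining with nested brackets [22].

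Let $L(z)=\min\{n\ge1:\mathrm{tv}_n(z)\le1/4\}\le\tau(z)$. Put $T_0=0$ and $T_{i+1}=T_i+L(Z_{T_i})$. For $T_i\le t<T_{i+1}$, put $L_t=L(Z_{T_i})$. Define

$$B(k)=\tfrac1m\#\{t<m:L_t>2k\},\qquad N_m=\min\{i:T_i\ge m\}.$$

The chain $(Z_{T_i})$ has kernel $Q(z,\cdot)=P^{L(z)}(z,\cdot)$. Any two of these measures are within $1/2$ in total variation. Hence $Q$ is uniformly ergodic and has a unique invariant law $\mu$. A subscript on $\mathrm E$ or $\Pr$ specifies the start.

*Lemma 1:* We have $\mu L<\infty$. Define the law of a pair $(Z,\Lambda)$ by

$$\tilde{\mathrm E}\,g(Z,\Lambda)=\frac1{\mu L}\mathrm E_\mu\sum_{t<T_1}g(Z_t,T_1).$$

Then $Z\sim\psi$ and $\widetilde{\Pr}(\Lambda>2u)\le16b(u)$ for all $u\ge0$. For the stationary chain, $\mathrm EB(u)\le16b(u)$.

*Proof:* The two bounds are trivial for $u<1$. Let $u\ge1$, $L(z)>2u$ and $0\le t<L(z)/2$. Then $t+\lfloor u\rfloor<L(z)$, so convexity of total variation gives

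$$\tfrac14<\mathrm{tv}_{t+\lfloor u\rfloor}(z)\le\mathrm E_z\mathrm{tv}_{\lfloor u\rfloor}(Z_t)\le\tfrac18+\Pr\nolimits_z\{\tau(Z_t)>u\}.$$

Hence, for every $z$ and every integer $1\le l\le L(z)$,

$$l\,\mathbf 1\{L(z)>2u\}\le16\,\mathrm E_z\sum_{t<l}\mathbf 1\{\tau(Z_t)>u\}.\tag{6}$$

Apply (6) at each $T_i<m$, with $l=\min\{L(Z_{T_i}),m-T_i\}$. For the stationary chain, the strong Markov property gives $\mathrm EB(u)\le16\psi(\tau>u)$.

Choose $u$ with $16\psi(\tau>u)\le1/2$. Since $m\le mB(u)+2uN_m$, we get $\mathrm EN_m/m\ge1/(4u)$. Averages of a nonnegative function along a uniformly ergodic chain converge almost surely to its stationary mean, from any start ([23, Th. 17.1.7], with truncation if the mean is infinite). So $T_i/i\to\mu L$ and $N_m/m\to1/\mu L$. Bounded convergence gives $\mu L\le4u$.

Let $\psi'$ be the law of $Z$. Telescoping gives $\psi'P-\psi'=(\mu Q-\mu)/\mu L=0$, so $\psi'=\psi$ by ergodicity. Integrating (6) with $l=L(z)$ against $\mu$ gives the tail bound for $\Lambda$. ■

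*Lemma 2:* Let $V:\mathcal Z\times\mathbb N\to\mathbb R$ satisfy $l|V(z,l)|\le1/25$ and $\tilde{\mathrm E}[V+25\Lambda V^2]\le0$. For every initial law,

$$\mathrm E\exp\sum_{t<m}V(Z_t,L_t)\le2.$$

*Proof:* Put $\Sigma=\sum_{t<T_1}V(Z_t,T_1)$ and $U=e^\Sigma-1$. Since $|\Sigma|\le1/25$, we have $|U|\le1/20$ and $U+20U^2\le\Sigma+25\Sigma^2$. The Cauchy–Schwarz inequality within the block gives

$$\mathrm E_\mu[U+20U^2]\le\mu L\cdot\tilde{\mathrm E}[V+25\Lambda V^2]\le0.\tag{7}$$

Let $G\phi(z)=\mathrm E_z[U\phi(Z_{T_1})]$, so that $|G\phi|\le Q|\phi|/20$. The bounded measurable $\phi$ with $\mu\phi=0$ form a Banach space under $\operatorname{osc}\phi=\sup\phi-\inf\phi\ge\|\phi\|_\infty$. On this space the map

$$\phi\mapsto Q\phi+G(1+\phi)-\mu G(1+\phi)$$

is a contraction with constant $1/2+1/10$. It sends $0$ to a function of oscillation at most $1/10$. Its fixed point $\phi$ therefore satisfies $\|\phi\|_\infty\le1/4$.

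We next bound $\phi$ in the norm $\|\cdot\|$ of $L^2(\mu)$. Let $\operatorname{var}(z)$ be the variance of $\phi$ under $Q(z,\cdot)$. The laws $Q(z,\cdot)$ and $Q(z',\cdot)$ dominate a common measure of mass $1/2$, so

$$\operatorname{var}(z)+\operatorname{var}(z')\ge\tfrac14\big(Q\phi(z)-Q\phi(z')\big)^2.$$

Integrating against $\mu\otimes\mu$ gives $2(\|\phi\|^2-\|Q\phi\|^2)\ge\frac12\|Q\phi\|^2$. Thus $\|Q\phi\|\le0.9\|\phi\|$. The fixed point equation now yields $\|\phi\|\le0.95\|\phi\|+(\mathrm E_\mu U^2)^{1/2}$, so $\|\phi\|\le20(\mathrm E_\mu U^2)^{1/2}$. By (7),

$$\mu G(1+\phi)\le\mathrm E_\mu U+(\mathrm E_\mu U^2)^{1/2}\|\phi\|\le0.$$

Consequently, for every $z$,

$$\mathrm E_z\big[e^\Sigma(1+\phi(Z_{T_1}))\big]=1+\phi(z)+\mu G(1+\phi)\le1+\phi(z).$$

So $(1+\phi(Z_{T_i}))\exp\sum_{t<T_i}V(Z_t,L_t)$ is a positive supermartingale in $i$. Stop it at $N_m\le m$. The terms with $m\le t<T_{N_m}$ have total absolute value at most $1/25$. The expectation in the lemma is thus at most $\frac53e^{1/25}<2$. ■

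For $g$ defined on $\mathcal Z\times\mathbb N$, let $\psi_mg=\frac1m\sum_{t<m}g(Z_t,L_t)$.

*Lemma 3:* Let $|g|\le1$, $k>0$ and $w_k=\min\{1,\Lambda/(2k)\}$. There is a random variable $\zeta\ge0$, with $\mathrm Ee^\zeta\le5$ for every initial law, such that

$$|\psi_mg-\tilde{\mathrm E}g|\le\tfrac14\tilde{\mathrm E}[w_kg^2]+\tfrac14(\tilde{\mathrm E}g)^2+128b(k)+2B(k)+\frac{3200k\zeta}m.$$

If $0\le g\le1$, the first two terms on the right total at most $\frac12\tilde{\mathrm E}g$.

*Proof:* Put $g_0=g-\tilde{\mathrm E}g$, $v=\tilde{\mathrm E}[w_kg_0^2]$ and $c=v/8+128b(k)$. Then $c$ is at most the sum of the first three terms on the right. If $c\ge2$, take $\zeta=0$.

Otherwise $\widetilde{\Pr}(\Lambda>2k)\le16b(k)\le1/4$. Set $\eta=1/(3200k)$ and $V_\pm=\eta(\pm g_0-c)\mathbf 1\{l\le2k\}$. Then $l|V_\pm|\le1/400$, and

$$\eta^{-1}\tilde{\mathrm E}[V_\pm+25\Lambda V_\pm^2]\le32b(k)-\frac{3c}4+\frac{v+c^2}{32}\le\frac c4-\frac{3c}4+\frac c{16}\le0.$$

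By Lemma 2, $\zeta=\max\{0,m\psi_mV_+,m\psi_mV_-\}$ satisfies $\mathrm Ee^\zeta\le5$. Finally, $\pm\psi_mg_0-c\le\zeta/(\eta m)+2B(k)$. ■

Fix $k_0$ with $\Phi(k_0)+k_0/m\le2\omega_1$. Call $\Theta$ a *remainder* if $\Theta=B(k_0)+\omega_1\zeta$, where $\zeta\ge0$ and $\mathrm Ee^\zeta\le14$ for every initial law. By Lemma 1 and Jensen's inequality, a stationary chain has

$$\mathrm E\Theta\le35\omega_1.\tag{8}$$

*Lemma 4:* Consider countably many functions $h:\mathcal X\to[0,1]$, with weights $d_h\ge1$ such that $\sum_he^{-d_h}\le1$. There are an absolute constant $C$ and a remainder $\Theta$ such that, for all these $h$,

$$|\psi_m(\xi h)-\psi(\rho h)|\le\tfrac34\psi(\rho h)+C\{\omega(d_h/m)+\Theta\}.$$

*Proof: Step 1.* For fixed $h$ and $k$ we show

$$|\psi_m(\xi h)-\psi(\rho h)|\le\tfrac34\psi(\rho h)+C\{\Phi(k)+B(k)+k\zeta_h/m\},\tag{9}$$

where $\zeta_h\ge0$ and $\mathrm Ee^{\zeta_h}\le5$.

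For general labels, apply Lemma 3 to $g=\xi h$. We have $\tilde{\mathrm E}g=\psi(\rho h)\in[0,1]$ and $\tilde{\mathrm E}[w_kh^2]\le\psi(\rho h)+\tilde{\mathrm E}(w_k-\rho)_+$. By Lemma 1,

$$\tilde{\mathrm E}(w_k-\rho)_+=\int_0^1\widetilde{\Pr}(\rho\le t,\ \Lambda>2tk)\,dt\le16I_b(k).$$

This gives (9).

For fresh labels we may assume $k\ge1$, since otherwise $\Phi(k)\ge1$. For $t\ge1$, given $X_t$ and the past, $\xi(Z_t)$ is a sign with mean $\rho(X_t)$. Put $\eta=1/(3k)$. Hoeffding's lemma, with a trivial bound at $t=0$, gives

$$\mathrm E\exp\big\{m\psi_m\big(\pm\eta(\xi-\rho)h-\eta^2h/2\big)\big\}\le e^{2\eta}\le2.$$

Hence $|\psi_m((\xi-\rho)h)|\le\frac16\psi_m(h/k)+3k\zeta'/m$, where $\zeta'\ge0$ and $\mathrm Ee^{\zeta'}\le5$. Apply Lemma 3 to the nonnegative functions $\rho h$ and $h/k$, and use

$$\psi(h/k)\le\psi(\rho h)+\psi\big((1/k-\rho)_+\big)\le\psi(\rho h)+I_{b_0}(k).$$

The resulting coefficient of $\psi(\rho h)$ is $\frac12+\frac16\cdot\frac32=\frac34$. Taking $\zeta_h$ to be the average of the three variables involved proves (9).

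*Step 2.* For each $h$, choose $k'$ with $\Phi(k')+k'd_h/m\le2\omega(d_h/m)$, and use (9) with $k=\min\{k',k_0\}$. Then

$$\Phi(k)+kd_h/m\le4\omega(d_h/m),\qquad k/m\le2\omega_1.\tag{10}$$

It remains to control all the variables $B(k)$ together. For $n\ge0$, let $l_n$ be the least integer $l\ge0$ with $\widetilde{\Pr}(\Lambda>l)\le2^n\omega_1$. Lemma 3, applied with $k_0$ to $g_n=\mathbf 1\{l>l_n\}$, gives

$$\psi_mg_n\le C\{2^n\omega_1+B(k_0)+\omega_1\zeta_n\}.$$

Put $\zeta=\max\{0,\sup_h(\zeta_h-d_h),\sup_n(\zeta_n-n)\}$. Then $\mathrm Ee^\zeta\le1+5+5/(1-e^{-1})<14$, so $\zeta$ defines a remainder $\Theta$.

Given $k$, take the least $n\ge0$ with $16b(k)\le2^n\omega_1$. Then $l_n\le2k$ and $2^n\omega_1\le\omega_1+32b(k)$. Since $\zeta_n\le\zeta+2^n$,

$$B(k)\le\psi_mg_n\le C\{\omega_1+b(k)+\Theta\}.$$

Insert this bound, (10) and $\zeta_h\le\zeta+d_h$ into (9). ■

*Lemma 5:* There are a remainder $\Theta$ and $C=C(s,C_s)$ such that, for all $f\in\mathcal H_K$ and $R\ge1$,

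$$|\psi_m(\xi h_f)-\psi(\rho h_f)|\le\tfrac34\psi(\rho h_f)+C\{(1+\|f\|_K/R)\Omega_R+\Theta\}.$$

*Proof:* For $i\ge0$ and $j\ge1$, fix a $2^{-j}$-net of the ball of radius $2^i$, with log-cardinality at most $C_s2^{(i+j)s}$. Given $f$, let $i\ge0$ be least with $\|f\|_K\le2^i$, and let $f_j$ be a net point within $2^{-j}$ of $f$. Put

$$g_0=0,\qquad g_j=\max\{g_{j-1},\,h_{f_j}-2^{-j-1}\}.$$

Then $h_f-2^{-j}\le g_j\le h_f$. Therefore

$$h_f=\sum_{j\ge1}2^{1-j}h^{(j)},\qquad h^{(j)}=2^{j-1}(g_j-g_{j-1})\in[0,1].$$

The function $h^{(j)}$ is determined by $f_1,\dots,f_j$. It thus lies in a fixed class of log-cardinality at most $C_s2^{(i+j)s}/(1-2^{-s})$. Give the members of this class the weight $C_12^{(i+j)s}$. For $C_1=C_1(s,C_s)$ large enough, Lemma 4 applies to the union of all these classes.

Sum its inequalities for the $h^{(j)}$ with coefficients $2^{1-j}$. By linearity, the first terms add up to $\frac34\psi(\rho h_f)$. By (3), the other terms add up to at most $C\{\Omega(2^{is}/m)+\Theta\}$. Finally, use $2^i\le R(1+2\|f\|_K/R)$ and (3) again. ■

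### C. Proofs of Main Results

*Proof of Theorem 1:* By (1), Lemma 5 and the arithmetic–geometric mean inequality, every $f\in\mathcal H_K$ satisfies

$$\tfrac14\Delta(f)\le2\psi_m(\xi h_f)+\lambda\|f\|_K^2+W,\qquad W=C\Big\{\Omega_R+\frac{\Omega_R^2}{\lambda R^2}+\Theta\Big\}.\tag{11}$$

By (1) and the definition of $f_S$,

$$2\psi_m(\xi h_{f_S})+\lambda\|f_S\|_K^2\le J:=\mathcal E_m(f_\lambda)-\mathcal E_m(f_c)+\lambda\|f_\lambda\|_K^2.\tag{12}$$

Hence $0\le\frac14\Delta(f_S)\le J+W$.

1) Under stationarity, $\mathrm EJ=D(\lambda)$. By (8) and $\omega_1\le\Omega_R$, we get $\mathrm E(J+W)\le C\Gamma$.

2) Couple the chain with a stationary copy so that they agree from time $n$ onward with probability at least $1-\delta/2$. Let $J',W'$ refer to the copy. Since $\|f_\lambda\|_K^2\le D(\lambda)/\lambda$, we have $|\ell(f_\lambda,\cdot)-\ell(f_c,\cdot)|\le M_\lambda$. On the coupling event, apply (11) for the copy to $f=f_S$, and (12) for the original chain. This gives

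$$\tfrac14\Delta(f_S)\le J'+W'+6nM_\lambda/m.$$

Now apply Markov's inequality to the nonnegative variable $J'+W'$.

3) Here $B(k)\le b(k)$ surely, so $\Theta\le\omega_1(2+\zeta)$. Put $g=(\ell(f_\lambda,\cdot)-\ell(\bar f_\lambda,\cdot))/M_\lambda\in[0,1]$. Then

$$J=2\psi_m(\xi h_{f_\lambda})+M_\lambda\psi_mg+\lambda\|f_\lambda\|_K^2.$$

With $\psi$ in place of $\psi_m$, these three terms are nonnegative and sum to $D(\lambda)$. Lemma 5 bounds the first term of $J$ by $3D(\lambda)+W$. Lemma 3 with $k=\tau_*$ bounds the second by $\frac32D(\lambda)+3200\tau_*M_\lambda\zeta'/m$, where $\mathrm Ee^{\zeta'}\le5$. With probability at least $1-\delta$, both $\zeta$ and $\zeta'$ are at most $\ln(19/\delta)$. ■

*Proof of Theorem 2: Step 1: The two cases of (4).* The second case is (3). For the first, we use the following implication, for $\alpha>0$:

$$\Phi(k/u)\le C_0u^\alpha\Phi(k)\ \text{ for all }k>0,\ u\ge1\quad\Longrightarrow\quad\text{(4) with }\gamma=1+1/\alpha.\tag{13}$$

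It follows by testing the infimum defining $\omega(uv)$ at $ku^{-1/(1+\alpha)}$.

Since $F_q(t)\ge t^q$, we have $b(k)\le(q+1)I_b(k)$. So for general labels,

$$I_b\le\Phi\le(q+2)I_b.\tag{14}$$

Since $F_q(ut)\le u^qF_q(t)$, a change of variables gives $I_b(k/u)\le u^{q+1}I_b(k)$. Thus (13) applies with $\alpha=q+1$ and $C_0=q+2$.

*Step 2: The rate.* We claim that

$$\omega(\varepsilon_m^{-a}/m)\le(2+2^{1+a})\varepsilon_m.\tag{15}$$

This is trivial if $\varepsilon_m=1$. Otherwise (2) supplies $k$ with $\Phi(k)\le2\varepsilon_m$ and $k/m\le(2\varepsilon_m)^{1+a}$, which proves it.

Let $\varepsilon_m\le\lambda^\beta\le1$ and $R=\lambda^{(\beta-1)/2}$. Then $\lambda R^2=\lambda^\beta$ and $R^s=\lambda^{-a\beta}\le\varepsilon_m^{-a}$. By (4), $\Omega\le C_0\omega/(1-2^{s/\gamma-1})$. So (15) gives

$$\Gamma\le\widehat C\lambda^\beta.\tag{16}$$

Part 1 of Theorem 1 yields (5). If also $\lambda^\beta\ge m^{-2\beta/(1+\beta)}$, then $M_\lambda/m\le(1+\kappa\sqrt{C_\beta})\lambda^\beta$. Part 2 then gives the bound for an arbitrary start.

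*Step 3: The finite class.* Let $\lambda^\beta=\varepsilon_m$. The ball of radius $\max\{1,\sqrt{C_\beta}\}R$ contains $f_\lambda$ and has a $1/2$-net of log-cardinality at most $C\varepsilon_m^{-a}$. A net point $f'$ within $1/2$ of $f_\lambda$ satisfies $\mathbf 1\{\operatorname{sgn}f'\ne f_c\}\le4h_{f_\lambda}$. Hence $\Delta(f')\le2D(\lambda)$.

For $h=\mathbf 1\{\operatorname{sgn}f\ne f_c\}$, the quantity $\psi_m(\xi h)$ is the training error rate of $\operatorname{sgn}f$ minus that of $f_c$. Apply Lemma 4 to these functions, with $f$ ranging over the net. The minimizer $\hat f$ of the training error satisfies

$$\Delta(\hat f)\le7\Delta(f')+C\{\omega(\varepsilon_m^{-a}/m)+\Theta\}.\tag{17}$$

Take expectations and use (8) and (15). ■

*Proof of Theorem 3:* We use Assouad's method [24], as is usual under noise conditions [25]. The new feature is that a state with $\rho=t$ is held for a time of order $tk$. Put

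$$\varepsilon=\varepsilon_m/2,\qquad k=m\varepsilon^{1+a},\qquad d=\lfloor\varepsilon^{-a}\rfloor,\qquad w=\varepsilon/32.$$

By (2), $\Phi(k)\ge\varepsilon$. Also $kd\ge16mw$ and $1\le d\le w^{-a}$.

*Step 1: Noise levels.* We construct a measure $\nu$ on $(0,1]$, of mass at most $1/16$, such that

$$\int t\,d\nu=w,\qquad\nu((0,t])\le F(t),\qquad\nu((t,1])\le b(tk)\qquad(0\le t<1).\tag{18}$$

By scaling, it suffices to find $\nu_0$ of mass at most $1$ that satisfies both inequalities and has $\int t\,d\nu_0\ge\varepsilon/2$. One of the two terms of $\Phi(k)$ is at least $\varepsilon/2$.

If it is $b(k)$, let $\nu_0$ be a mass $b(k)$ at $t=1$.

If it is $I_b(k)$, put $M=\sup_{0<t<1}\min\{F(t),b(tk)\}$ and define $\nu_0((t,1])=\min\{M,b(tk)\}$ for $0\le t<1$. Then $\int t\,d\nu_0\ge I_b(k)$ and $\nu_0((0,t])=(M-b(tk))_+$. When the latter is positive, the supremum defining $M$ is approached at points below $t$. So $M\le F(t)$, as required.

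If it is $I_{b_0}(k)$, use the same construction with $b_0\le b$.

*Step 2: Distributions.* Fix a smooth function with compact support in $(0,1)^n$ that equals $1$ on a ball. Divide $\mathcal X$ into $\lceil d^{1/n}\rceil^n$ equal cubes, and put rescaled copies $\phi_1,\dots,\phi_d$ in $d$ of them. For $\sigma\in\{-1,1\}^d$, let $f_\sigma=1+\sum_j(\sigma_j-1)\phi_j$. The sum has Sobolev norm $O(d^{i/n})$ for each integer order $i\ge0$. By interpolation, $\|f_\sigma\|_K\le Ad^{1/s}$ for some $A\ge\max\{1,\|1\|_K\}$ depending only on $K$.

Let $x_j(t)$, $0<t\le1$, parametrize a segment on which $\phi_j=1$. Let $x_0$ be a corner of $\mathcal X$. Define $\psi=\psi_\sigma$ by giving the $j$th segment the measure $\nu/d$ and $x_0$ the remaining mass, with

$$f_\psi(x_j(t))=\sigma_jt,\qquad f_\psi(x_0)=1.$$

By (18), $\psi$ has noise profile $F$. For $\lambda\le1$, comparison with the functions $f_\sigma$ and $1$ gives

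$$D(\lambda)\le\min\{\lambda A^2d^{2/s},\,2w+\lambda A^2\}\le\lambda A^2+(\lambda A^2d^{2/s})^\beta(2w)^{1-\beta}\le3A^2\lambda^\beta.$$

The last step uses $d\le w^{-a}$. For $\lambda>1$, we have $D(\lambda)\le\mathcal E(0)=1$.

*Step 3: Chains.* Let $p(z)=\min\{1,4/(tk)\}$ if the input of $z$ is $x_j(t)$, and let $p(z)=1$ elsewhere. From $z$, with probability $p(z)$, the chain *refreshes* by drawing from $\psi^\circ(dz')=p(z')\psi(dz')/\psi p$. Otherwise it stays at $z$. This chain is reversible for $\psi$. It is ergodic because $p$ is bounded away from zero.

Both $\psi$ and $\psi^\circ$ give $(x_0,1)$ mass at least $15/16$. Conditioning on the first refresh gives $\mathrm{tv}_i(z)\le(1-p(z))^i+1/16$. Hence $\tau=1$ where $p=1$, and $\tau\le\lceil3/p\rceil\le4/p=tk$ elsewhere. By (18), the chain has profile $b$.

For fresh labels, only the first and third cases of Step 1 arise. In the first, $\psi$ has finite support, on which the input determines the label. In the third, $p=1$ almost everywhere. In both cases, resetting $p=1$ on a $\psi$-null set makes the labels fresh and preserves all the bounds.

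*Step 4: Testing.* Start the chain from $\psi$, and reveal the refresh times to the learner. The joint law of these times and the inputs does not depend on $\sigma$. Given them, the labels drawn at time $0$ and at refresh times are independent, and all other labels are copies.

Let $t_1,t_2,\dots$ be the parameters of the draws that fall on segment $j$. By stationarity,

$$\mathrm E\sum_it_i^2\le\frac1d\int t^2\Big(1+\frac{4m}{tk}\Big)d\nu\le\frac wd+\frac{4mw}{kd}\le\frac12.$$

Consider two sign vectors that differ only at $j$. The conditional label laws have squared Hellinger affinity $\prod_i(1-t_i^2)\ge1-\sum_it_i^2$. By Le Cam's inequality [24, Lemma 2.3], the overlap $\int\min(d\mathbb P,d\mathbb P')$ of two laws is at least half their squared affinity. The two laws of the data therefore have overlap at least $1/4$.

The part of $\Delta(\hat f)$ coming from the segments is

$$\Delta_0=\frac1d\sum_{j=1}^d\int t\,\mathbf 1\{\operatorname{sgn}\hat f(x_j(t))\ne\sigma_j\}\,d\nu(t)\le w.$$

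For fixed $\hat f$, the $j$th terms for the two values of $\sigma_j$ add up to $w/d$. So the average of $\mathrm E\Delta_0$ over $\sigma$ is at least $d\cdot\frac12\cdot\frac wd\cdot\frac14=w/8$. Since $\Delta_0\le w$, some $\sigma$ has $\Pr\{\Delta_0\ge w/16\}\ge1/16$. Finally, $w/16=2^{-10}\varepsilon_m$. ■

*Proof of Corollary 1:* For $b=\mathbf 1_{[0,\tau_*)}$, we have $I_b(k)\asymp\min\{1,\tau_*/k\}^{q+1}$. This includes $I_{b_0}$, and minimizing in (2) gives the first row.

For the other rows, let $k$ be large and split $I_b(k)$ where $F_q(t)$ and $b(tk)$ cross. For the exponential profile with $q>0$, the crossing is at $t\asymp\ln k/k$, and $I_b(k)\asymp(\ln k/k)^{q+1}$. For $q=0$ we get $I_b(k)\asymp1/k$. For the polynomial profile the crossing is at $t\asymp k^{-r/(q+r)}$, and

$$I_b(k)\asymp k^{-r(q+1)/(q+r)}\ \ (r>1),\qquad\frac{\ln k}k\ \ (r=1),\qquad k^{-r}\ \ (r<1).$$

For each fixed profile and either label model, we thus have $\Phi(k)\asymp((\ln k)^\iota/k)^\alpha$ for large $k$, with $\iota\in\{0,1\}$. Balancing the terms in (2) gives $\varepsilon_m\asymp((\ln m)^\iota/m)^{\theta(\gamma)}$, where $\gamma=1+1/\alpha$. These are the entries of the table.

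The function $k^\alpha\Phi(k)$ is comparable to a nondecreasing function on $(0,\infty)$. So (13) applies, and Theorem 2 covers $s<\gamma$.

If $s>\gamma$, pick $\gamma'\in(\gamma,s)$. Then $\omega(v)\le C\min\{1,v^{1/\gamma'}\}$. Splitting the series for $\Omega$ where $2^{js}v=1$ gives $\Omega(v)\le Cv^{1/s}$. With $\lambda^\beta=m^{-\theta(s)}$ and $R=\lambda^{(\beta-1)/2}$, we obtain $\Gamma\le C\lambda^\beta$, and Theorem 1 applies. If $s=\gamma$, use a slightly larger complexity exponent. ■

*Proof of Corollary 2:* Write $\theta=\theta(\gamma_q)$. If $\Phi(k)=O(k^{-q-1})$, taking $k=m^{\theta/(q+1)}$ in (2) gives $\varepsilon_m=O(m^{-\theta})$. Conversely, $\varepsilon_m=O(m^{-\theta})$ supplies $k_m\le Cm^{\theta/(q+1)}$ with $\Phi(k_m)\le Cm^{-\theta}$ for all large $m$. Monotonicity then gives $\Phi(k)=O(k^{-q-1})$.

For fresh labels this is condition 3. For general labels, use (14) and the identity

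$$k^{q+1}I_b(k)=\int_0^k\min\{c_qu^q,\,k^qb(u)\}\,du.$$

As $k\to\infty$, the right side increases to $\int_0^\infty b$ if $q=0$, and to $c_q\int_{\{b>0\}}u^q\,du$ if $q>0$. This gives conditions 1 and 2.

SVMC attains the rate by Theorem 2 for general labels, and by Corollary 1 with $r=q+1$ for fresh labels. ■

## IV. Discussion

### A. Markov Sampling by Acceptance and Rejection

The sampler in [1] is modeled on the independence Metropolis algorithm. Let that algorithm have target $\psi$ and proposal $\varphi$, with $w=d\psi/d\varphi$ positive and finite. A candidate $z'$ is accepted with probability $\min\{1,w(z')/w(z)\}$. The chain is ergodic [26]. If $w$ is essentially unbounded, it is not even geometrically ergodic; see [27], which also gives quantitative bounds.

Accepted moves from $z$ have the subprobability law $\min\{1/w(z'),1/w(z)\}\,\psi(dz')$. Let $M$ be a median of $w$ under $\psi$. The mass of this law is at least $1/(2\max\{M,w(z)\})$, and its normalization is dominated by $2\psi+2M\varphi$. By dominated convergence, some $n_0$ satisfies $(2\psi+2M\varphi)(\mathrm{tv}_{n_0})\le1/16$. Waiting for the first acceptance gives

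$$\tau(z)\le n_0+\lceil6\max\{M,w(z)\}\rceil.$$

Hence $\psi w<\infty$ already gives the i.i.d. rate $m^{-\theta(2)}$ for $s<2$, with no noise condition.

### B. Choice of the Regularization Parameter

The profiles need not be known. Take a stationary trajectory of length $2m$. Train $f_j$ on its first half with $\lambda=2^{-j}$, for $0\le j<m$. Let $\hat f$ be the candidate with the fewest errors on the second half.

Lemma 4 holds for every initial law, so it applies conditionally on the first half, with weights $1+\ln m$. The second half is unconditionally stationary, so (8) remains valid. As in (17),

$$\mathrm E\Delta(\hat f)\le7\min_j\mathrm E\Delta(f_j)+C\,\omega\big((1+\ln m)/m\big).$$

Suppose (4) holds, $\beta<1$, and $\varepsilon_m$ decays polynomially. For large $m$, we have $1+\ln m\le\varepsilon_m^{-a}$, and some grid value satisfies $\varepsilon_m\le\lambda^\beta\le2\varepsilon_m$. By (15) and (16), $\mathrm E\Delta(\hat f)=O(\varepsilon_m)$.

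## V. Conclusion

Formula (2) gives the minimax classification rate for every tail of the local mixing time and every noise profile. Without a noise condition, SVMC attains it for all ergodic chains and all $s<2$. In that case an integrable local mixing time can replace uniform ergodicity at no cost in rate. Under Tsybakov noise with $q>0$ and general labels, the worst-case rate keeps its i.i.d. order only if the local mixing time is essentially bounded.

Two points are not settled here. When (4) fails, we prove the optimal upper bound only for a finite class of classifiers, and we make no optimality claim for SVMC itself. We also do not determine the best dependence on the confidence level for chains that are not uniformly ergodic.
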